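# A Constant-Competitive Adaptive Sampler for Certified Multi-Query Roadmaps among Round Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hybrid samplers for roadmap planning shift effort among a fixed list of component samplers. We give a sampler whose components choose their own position, scale and shape, and we compare its cost with that of all planners that certify their paths. We assume that the configuration-space obstacles are unions of balls of a known radius, that paths are certified against balls of a quarter of that radius, and that each query may use only a bounded number of extra collision checks. In every such environment, the sampler builds a roadmap that serves all goals reachable from the start with clearance $\delta$. Its number of Boolean collision checks is within a constant factor of the minimum needed for clearance $\delta/2$, apart from an additive term logarithmic in the inverse clearance of the start. The factor is large, but it depends only on the dimension $d$ and the query allowance. For fixed dimension and diameter, the cost is $O(\delta^{-(d-1)/2})$. It is $O(\log(1/\delta))$ when the passages are nondegenerate pinches between smooth obstacles. On one such passage, every weighting of the uniform, Gaussian and bridge-test samplers needs $\Omega(\delta^{-1/2})$ checks. With distance-threshold checks, an analogous competitive bound holds for padded robots of arbitrary shape.

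**Index Terms—** motion planning, roadmap planners, narrow passages, adaptive sampling, competitive analysis.

## I. INTRODUCTION

A probabilistic roadmap (PRM) planner [1] learns about a robot's free space by checking configurations for collision. It stores some free configurations as milestones and joins them into a graph, which it later uses to answer queries. Narrow passages are its main weakness, and specialized samplers such as the Gaussian sampler [2] and the bridge test [3] were designed for them. Which sampler works best, and with which parameters, depends on geometry that the planner does not know.

Hsu, Sánchez-Ante and Sun [4] proposed to make this choice on-line. Their hybrid sampler rewards components for useful milestones and charges them for the collision checks spent on finding and connecting those milestones. They showed that it collects nearly the reward of its best component, provided that milestones do not affect later rewards. They asked whether it, or a modification, could compete with every fixed mixture of components.

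Behind this lies a larger question. Can one sampler build a good roadmap about as cheaply as *any* sampler, including one designed for the environment at hand?

We answer yes for multi-query planning among *round* obstacles, meaning unions of balls of a known radius. Roundness limits neither the number of obstacles nor the narrowness of the passages. The competitor may be any planner that certifies its paths, at a resolution conservative by a factor of four, and spends a bounded number of checks per query. It must serve goals at half the clearance that we serve. Up to a logarithmic start-up term, our competitive ratio depends only on the dimension and the query allowance. We also show that no reweighting of the samplers used in [4] can match this cost.

The idea is to let feedback create components instead of reweighting them. Among round obstacles, a milestone with clearance $w$ sees every free configuration within a distance of order $\sqrt w$. At that scale the free space is nearly convex, so a few samples reveal its shape, and that shape is a good first guess for the next milestone. Each new component moves toward higher clearance until it cannot improve. Wherever it stops, every certifying planner must make a check nearby.

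Section II discusses earlier work, and Section III sets up the model. Section IV describes the sampler. Section V compares it with reweighted samplers in two environments. Section VI contains the analysis, and Section VII lists open questions.

## II. RELATED WORK

Classical PRM bounds are polynomial in the inverse clearance [5] or in inverse visibility parameters [6]. For arbitrary obstacles and a sample set fixed in advance, $\Theta(\delta^{-d})$ samples are necessary and sufficient [7]. Lazy search has guarantees on the number of edges evaluated in a given graph [8]. Free-space bubbles and safety certificates [9], [10] save checks by using balls whose radius is the clearance. Visibility roadmaps [11] discard redundant milestones. To our knowledge, no earlier sampler has a competitive ratio, against all certifying planners, that is independent of the clearance.

The closest algorithms adapt the shape of a local distribution. Dalibard and Laumond [12] use principal components. Bayraktar, Orthey and Toussaint [13] also search for a scale and combine the resulting samplers with a bandit. They evaluate the gains experimentally and leave curved passages open.

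We borrow several tools. Our certified region is the $\alpha$-hull [14]. Semiconcavity of the squared distance and its approximate critical points are standard in geometric inference [15]. The determinant-doubling step is the barycentric spanner construction of Awerbuch and Kleinberg [16]. Proving size optimality through a Lipschitz scale function follows Ruppert [17], and comparing with the shortest certificate is a form of instance optimality [18]. Boissonnat, Guibas and Oudot [19] probe an unknown smooth surface at the scale of its local feature size. Inside a passage of width $\delta$, that scale is at most about $\delta$, whereas ours is $\sqrt\delta$.

## III. OVERVIEW OF CERTIFIED ROADMAP PLANNING

The configuration space is $\mathbb R^d$ with $d\ge2$. The obstacle region $\mathcal O$ is open, and its complement $\mathcal F$ is bounded. The *clearance* $w(x)$ is the distance from $x$ to $\mathcal O$, and $B(y,R)$ denotes a closed ball. A *collision check* reports whether one configuration lies in $\mathcal F$. As in [4], cost is the number of checks, including those spent on edges.

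We call $\mathcal O$ *$\lambda$-round* if it is a union of open balls of radius $\lambda$. It is then round for every smaller radius. A finite union of halfspaces and obstacles with compact $C^2$ boundaries is round for some $\lambda$. An obstacle with an exposed sharp edge is not.

The planner is given a valid radius, which we take as the unit of length. Correctness needs only that $\mathcal O$ is 1-round. The cost bounds need that it is 4-round.

A finite set $P\subset\mathcal F$ *certifies* $x$ if every open unit ball containing $x$ contains a point of $P$. If $P$ is the set of checks that came out free, the certified points are exactly those that are free in every 1-round environment consistent with the checks. Indeed, a unit ball that misses $P$ can be added to $\mathcal O$ without changing any answer.

Fix $0<\delta\le1/4$ and a start $s$ with $w(s)\ge\delta$. Let $X_\delta$ be the set of goals reachable from $s$ by paths of clearance at least $\delta$. One definition expresses both coverage and connectivity.

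*Definition:* Let $k\ge1$. A finite set $P\subset\mathcal F$ is *$(\delta,k)$-complete* if, for every $g\in X_\delta$, there is a set $Q\subset\mathcal F$ of at most $k$ points such that $P\cup Q$ certifies a path from $s$ to $g$. The least size of such a set $P$ is $\mathrm{OPT}_k(\delta)$.

Suppose that a planner, after preprocessing, can answer each of these queries with a certified path and at most $k$ further checks. Then its preprocessing costs at least $\mathrm{OPT}_k(\delta)$. This holds for every sampler and connection rule, including those tailored to the environment.

## IV. SELF-TUNING HYBRID SAMPLING

Our sampler maintains a growing *pool* of component samplers. Section VI shows that, in a 4-round environment, its cost is at most

$$2^{O(d(k+\log d))}\bigl(\mathrm{OPT}_k(\delta/2)+\Lambda\bigr),\qquad \Lambda=\log_2\bigl(2+1/w(s)\bigr),\tag{1}$$

for every $k\ge1$. The constant in the exponent is absolute.

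### A. Measuring the reach of a milestone

If $\mathcal O$ is $\lambda$-round, let $Z_\lambda$ be the closed set of centers of open $\lambda$-balls contained in $\mathcal O$. Define

$$\Phi_\lambda(x)=\operatorname{dist}(x,Z_\lambda)^2-\lambda^2,\qquad \Phi=\Phi_1 .$$

Then $\mathcal F=\{\Phi_\lambda\ge0\}$, and $\Phi_\lambda=w^2+2\lambda w$ on $\mathcal F$.

The function $\Phi_\lambda(x)-|x|^2$ is an infimum of affine functions, so it is concave. Hence, for a convex combination $x=\sum\theta_ix_i$ and any point $c$,

$$\Phi_\lambda(x)\ge\sum\theta_i\bigl(\Phi_\lambda(x_i)-|x_i-x|^2\bigr)\ge\sum\theta_i\bigl(\Phi_\lambda(x_i)-|x_i-c|^2\bigr).\tag{2}$$

For two points, the first inequality reads

$$\Phi_\lambda(y+t(x-y))\ge(1-t)\Phi_\lambda(y)+t\Phi_\lambda(x)-t(1-t)|x-y|^2 .\tag{3}$$

So if $\Phi(y)\ge R^2$, then $y$ sees every free point of $B(y,R)$. We say that $y$ has *reach* $R$.

Boolean checks can test a reach $R\le1$. Fix a set $N$ of at most $8^d$ unit vectors such that every unit vector has inner product at least $0.95$ with one of them. Let $u>0$ solve $u^2+2u=4R^2/3$, so $u<0.6$. The procedure $\mathrm{Test}(x,R)$ passes if $x$ and all points $x+ue$, $e\in N$, are free. It satisfies

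$$\Phi(x)\ge\tfrac43R^2\ \Longrightarrow\ \mathrm{Test}(x,R)\text{ passes}\ \Longrightarrow\ \Phi(x)\ge R^2 .\tag{4}$$

The first implication holds because $w(x)\ge u$. For the second, suppose that $x$ is free and $w(x)<0.8u$. Let $z\in Z_1$ be nearest to $x$, at distance $D=1+w(x)\le2$. Some $e\in N$ gives

$$|x+ue-z|^2\le(D-u)^2+0.1uD<(1-0.2u)+0.2u=1,$$

so the test fails. Passing therefore implies $\Phi(x)\ge0.64u^2+1.6u\ge R^2$.

Put $\Delta=\delta^2+2\delta$ and $r_0=\sqrt{2\Delta/3}$. The *admissible* reaches are the numbers $4^jr_0\le1$ with $j=0,1,\dots$.

### B. Adapting the shape of a component sampler

A *component sampler* is a triple $(y,R,A)$. Its center $y$ has passed $\mathrm{Test}(y,R)$ for an admissible $R$. Its *window* is $W=\mathcal F\cap B(y,R)$. The matrix $A$ is invertible, and its columns satisfy $y+a_i\in W$.

A *sweep* checks the points $y+A\xi$ for $\xi$ in the grid

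$$\Gamma=\tfrac1{288d}\mathbb Z^d\cap[-13,13]^d .$$

The points that lie in $W$ are the component's *samples*. Note that $|\Gamma|=2^{O(d\log d)}$.

To *fit* a component, we sweep it. If some sample has a coordinate $|\xi_i|\ge2$, we replace $a_i$ by $A\xi$ and repeat. Each replacement at least doubles $|\det A|$, which never exceeds $R^d$, so fitting ends.

Suppose that a sample $x$ of a fitted component becomes the center of a new one. The new component *inherits* its matrix $A'$ as follows. Among the vectors

$$b_0=2^{-10}(y-x),\qquad b_i=2^{-10}(y+a_i-x),\quad i=1,\dots,d,$$

it takes as columns the $d$ with the largest absolute determinant.

### C. Adapting position and scale

A new component first *settles*: while one of its samples passes the test for four times its reach, it moves there. A settled component of reach $R$ is *useful* if no pool component of the same reach has its center within $R/8$. This echoes the suggestion in [4] to give credit to milestones with few neighbors. Only useful components enter the pool.

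**Algorithm 1** Roadmap construction with a self-tuning hybrid sampler.

```
 1: Try the admissible R in decreasing order until Test(s,R) passes.
 2: Starting from a = R, halve a until s + a e_1, ..., s + a e_d are free.
 3: Start the roadmap with s, and the pool with Settle(s, R, aI).
 4: while some pool component (y,R,A) is unexpanded do
 5:     Mark it expanded, and set R' = max{r_0, R/16}.
 6:     for all its samples x that pass Test(x,R') do
 7:         Add x and the edge yx to the roadmap.
 8:         S = Settle(x, R', A'), where A' is inherited.
 9:         if S is useful then add S to the pool.

    Settle(y,R,A):
10: Fit (y,R,A).
11: if 4R <= 1 and some sample x passes Test(x,4R) then
12:     Add x and the edge yx to the roadmap.
13:     return Settle(x, 4R, A'), where A' is inherited.
14: return (y,R,A).
```

Here $e_1,\dots,e_d$ is the standard basis. Line 1 succeeds by (4), since $\Phi(s)\ge\Delta\ge4r_0^2/3$. To answer a query $g$, the planner checks $g$ once and joins it to the center of a pool component whose window contains it.

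## V. TEST ENVIRONMENTS

Two environments in the box $\mathcal C=[-10,10]^d$ show why reweighting is not enough. The entries of Table I are proved bounds, not measurements.

- *Pinch* ($d=2$). The free space is the disc of radius 10 about the origin, minus two open discs of radius 6 centered at $(0,\pm(6+\delta))$. The query is $s=(-6,1)$, $g=(6,1)$.
- *Ring.* The free space consists of the points within $\delta$ of a circle of radius 5 about the origin. The query points are antipodal on the circle.

In both cases $g\in X_\delta$ and the obstacle region is 4-round. For the ring, roundness holds because a normal ray from the circle realizes the distance to the circle up to length $5>4+\delta$.

**TABLE I. Collision checks as $\delta\to0$, for fixed $d$.**

| | Any weighting of uniform, Gaussian and bridge samplers (one query) | Algorithm 1 (all queries) |
|---|---|---|
| Pinch | $\Omega(\delta^{-1/2})$ | $O(\log(1/\delta))$ |
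| Ring | $\Omega(\delta^{-(d-1/2)})$ | $O(\delta^{-1/2})$ |

The last column is derived in Section VI-E. We now derive the middle column.

A trial of any of the three samplers draws a uniform point of $\mathcal C$ and forms at most three candidates by adding offsets independent of that point. It costs at least one check and keeps at most one candidate. Allow the sampler and its parameters to be chosen before each trial by any rule, even one that knows the environment. Given the past, each candidate still has density at most $1/\mathrm{vol}(\mathcal C)$.

In the pinch, some edge of the solution must meet the segment $\Sigma=\{0\}\times[-\delta,\delta]$, and the segment $sg$ does not. From a point $a$, the segment $\Sigma$ subtends an angle of at most $2\pi\delta/|a|$. So a later candidate $b$ makes $ab$ meet $\Sigma$ with probability $O(\delta/|a|)$. The expectation of $1/|a|$ is $O(1)$ when $a$ is a candidate or a query point. By a union bound over pairs, $T$ trials succeed with probability $O(T^2\delta)$.

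In the ring, a free segment projects into an annulus with radii $5\pm\delta$, so its length is $O(\sqrt\delta)$. A solution therefore needs $\Omega(\delta^{-1/2})$ milestones. A trial yields one with probability $O(\mathrm{vol}\,\mathcal F)=O(\delta^{d-1})$. By Markov's inequality, $T$ trials succeed with probability $O(T\delta^{d-1/2})$. This proves the following.

***Proposition 1:*** *Suppose that a roadmap with straight edges takes its milestones from the uniform, Gaussian and bridge-test samplers on $\mathcal C$, with any adaptive weights and parameters. To answer the query with probability $1/2$, it needs $\Omega(\delta^{-1/2})$ checks in the pinch and $\Omega(\delta^{-(d-1/2)})$ checks in the ring, even if edges are verified at no cost.*

## VI. ANALYSIS

We first show that fitted components sample their windows well, and deduce that the roadmap is complete. We then bound our cost from above, and every competitor's cost from below, in terms of the final pool size $n$.

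### A. Fitted components

Let $(y,R,A)$ be fitted, let $p=y+A\pi\in W$, and let $0\le t\le47/48$. Round each coordinate of $t\pi$ up to a multiple of $1/(288d)$. This gives $\xi=t\pi+\theta$, where $\theta_i\ge0$ and $\eta=\sum\theta_i\le1/288$. The point

$$x=y+A\xi=(1-t-\eta)\,y+t\,p+\sum_i\theta_i(y+a_i)$$

is a convex combination of points of $W$, so it lies in $B(y,R)$.

Suppose that $\|\pi\|_\infty\ge12$, and take $t=3/\|\pi\|_\infty\le1/4$. By (2) with $c=y$, we have $\Phi(x)\ge(1-2t-2\eta)R^2\ge0$. So $x$ is a sample with $2\le\|\xi\|_\infty\le4$, which is impossible after fitting. Hence

$$W\subset y+A[-12,12]^d .\tag{5}$$

Next let $|p-y|\le R/2$, and take $t=47/48$. By (5), $\xi\in\Gamma$. By (2) with $c=p$,

$$\Phi(x)\ge t\Phi(p)+\left(\tfrac1{48}-\eta\right)\tfrac34R^2-\tfrac94\eta R^2\ge t\Phi(p)+\tfrac{R^2}{192}.$$

Also $|x-p|\le R/96+\eta R\le R/72$. Thus every $p\in\mathcal F\cap B(y,R/2)$ has a sample $x$ with

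$$|x-p|\le\frac R{72},\qquad \Phi(x)\ge\frac{47}{48}\Phi(p)+\frac{R^2}{192}.\tag{6}$$

Now consider a new component with center $x\in W$, reach $R'\in[R/16,4R]$ and window $W'$. Every point of $W$ is within $32R'$ of $x$. By (3), contraction toward $x$ by the factor $2^{-10}$ maps $W$ into $W'$. In the same way, contraction toward $y$ by $2^{-10}$ maps $W'$ into $W$.

The first inclusion shows that $x+b_i\in W'$ for all $i$. Moreover, $\det(b_1-b_0,\dots,b_d-b_0)=2^{-10d}\det A$ is a signed sum of the $d+1$ determinants that omit one $b_i$. So the inherited matrix is valid, and

$$|\det A'|\ge2^{-10d}|\det A|/(d+1).$$

Any valid matrix $A''$ for the new component spans a simplex of volume $|\det A''|/d!$ with vertices in $W'$. The second inclusion and (5) give

$$|\det A''|\le d!\,2^{10d}\,24^d\,|\det A|.$$

Fitting an inherited matrix therefore takes $O(d\log d)$ sweeps, however thin the window is. With an inherited matrix, lines 10–11 cost $2^{O(d\log d)}$ checks.

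### B. Coverage and connectivity

There are finitely many admissible reaches, and pool centers of equal reach $R$ are more than $R/8$ apart. Since $\mathcal F$ is bounded, the algorithm terminates.

Every roadmap edge $yx$ has $\Phi(y)\ge R^2\ge r_0^2$, $|x-y|\le R$ and $\Phi(x)\ge r_0^2$. By (3), along the edge

$$\Phi\ge(1-t)^2R^2+t\,\Phi(x)\ge\tfrac34r_0^2=\Delta/2 .\tag{7}$$

So the roadmap is connected and lies in $X_{\delta/2}$. The first inequality in (7) also shows that the segment from a pool center to any point $g$ of its window is free. These conclusions use only passed tests and the check at $g$. They hold in every 1-round environment with the same answers, so the segments are certified.

It remains to show that the windows cover $X_\delta$. Observe first that settling preserves the relation

$$|p-\text{center}|\le\text{reach}/3\tag{8}$$

for any fixed point $p$, because $R/3+R=4R/3$.

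Let $U$ be the union of the balls $B(y,R/2)$ over the final pool, and let $U^\circ$ be the union of their interiors. By (8), $s\in U^\circ$.

Take $p\in X_\delta\cap B(y,R/2)$ for a pool component $(y,R,A)$, and let $x$ be the sample in (6). Since $\Phi(p)\ge\Delta$, we have both $\Phi(x)\ge\frac43r_0^2$ and $\Phi(x)\ge\frac43(R/16)^2$. So $x$ passes the test in line 6. Also $|x-p|\le R'/3$, so the settled component satisfies (8). Either it enters the pool, or a pool component of the same reach has its center within an eighth of that reach. Since $1/3+1/8<1/2$, we get $p\in U^\circ$ in both cases.

Thus $X_\delta\cap U=X_\delta\cap U^\circ$. This set is nonempty, closed and open in the connected set $X_\delta$, so it equals $X_\delta$.

### C. The cost of a pool component

From now on $\mathcal O$ is 4-round. Let $(y,R,A)$ be a pool component with $4R\le1$. None of its samples passes the test for reach $4R$. By (4) and (6),

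$$\Phi\le\tfrac{48}{47}\cdot\tfrac{64}3R^2\le22R^2\quad\text{on }B(y,R/2).\tag{9}$$

For $x\in\mathcal F$, let $\ell(x)=\min\{1,\sqrt{\Phi(x)}\}$. The formula $\Phi_\lambda=w^2+2\lambda w$ gives

$$3\ell^2\le\Phi_4\le4\Phi\quad\text{on }\mathcal F.\tag{10}$$

Since $\Phi_4<0$ outside $\mathcal F$, we have $\Phi_4\le88R^2$ on $B(y,R/2)$. For $z$ at distance $D\ge R/2$ from $y$, apply (3) with $t=R/(2D)$. It gives

$$\Phi_4(z)\le D^2+176RD\le(D+88R)^2 .$$

The final bound also holds for $D<R/2$. By (10), every $z\in\mathcal F$ satisfies $\ell(z)\le|z-y|/\sqrt3+51R$.

Define the *local scale*

$$\sigma(x)=\sup_{z\in\mathcal F}\bigl(\ell(z)-|x-z|/\sqrt3\bigr).$$

It is $(1/\sqrt3)$-Lipschitz, it is at most 1, and it is at least $\ell$ on $\mathcal F$. Every pool component satisfies

$$R\le\sigma(y)\le51R.\tag{11}$$

For $4R\le1$ the upper bound was just shown, and otherwise it follows from $\sigma\le1$.

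Consider a component created in line 8 while $(y,R,A)$ is expanded. After $j$ moves it has center $x_j$ and reach $R_j=4^jR'$. By (8), $|x_j-y|\le R+R_j/3$. Therefore

$$R_j\le\sigma(x_j)\le51R+(R+R_j/3)/\sqrt3,$$

which gives $R_j\le64R$ and $j\le5$. Each expansion creates at most $|\Gamma|$ components, so it costs $2^{O(d\log d)}$ checks.

For the start, the reach found in line 1 satisfies $R>1/4$ or $\Phi(s)<64R^2/3$. So line 1 makes $O(\Lambda)$ tests, and the first component moves $O(\Lambda)$ times. Line 2 ends with $a\ge\min\{R,w(s)/2\}$, so it makes $O(\Lambda)$ halvings and the first fit takes $O(d\Lambda)$ sweeps. Altogether,

$$\text{cost}\le2^{O(d\log d)}(n+\Lambda).\tag{12}$$

### D. The cost of any competitor

Certification is local:

$$\text{if }P\text{ certifies }x,\text{ then }|p-x|\le\tfrac2{\sqrt3}\,\ell(x)\text{ for some }p\in P.\tag{13}$$

If $\ell(x)=1$, use the unit ball centered at $x$. Otherwise write $w=w(x)$, and let $z=x+(4+w)v$ be a nearest point of $Z_4$, with $|v|=1$. For each $0\le t<1$, the open unit ball about $x+tv$ contains $x$ and hence meets $P$. Since $P$ is finite, some $p\in P$ lies in $B(x+v,1)$. This means $|p-x|^2\le2\langle p-x,v\rangle$. As $p$ is free,

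$$16\le|p-z|^2\le(4+w)^2-(3+w)|p-x|^2 .$$

So $|p-x|^2\le\Phi_4(x)/3\le4\Phi(x)/3$, which is (13).

Say that $p$ *serves* $x$ if $|p-x|\le2\sigma(x)/\sqrt3$. The points served by $p$ form a closed set. By the Lipschitz bound, serving implies $\sigma(x)/3\le\sigma(p)\le5\sigma(x)/3$.

Let $P$ be $(\delta',k)$-complete for some $0<\delta'\le\delta$, and let $g\in X_{\delta'}$. Follow a path from $g$ to $s$ certified by $P\cup Q$, with $|Q|\le k$. Stop at the first point served by some $p\in P\cup\{s\}$. Such a point exists because $s$ serves itself.

If we do not stop at $g$ itself, then by (13) the part traversed is covered by the at most $k$ closed sets served by points of $Q$. This part is connected, so its two ends are linked by a chain of distinct such sets in which consecutive sets intersect.

In either case we can go from $g$ to $p$ in at most $2k+1$ steps, each between two points of which one serves the other. A step changes $\sigma$ by a factor of at most 3, so step $j$ has length at most $2\cdot3^j\sigma(g)/\sqrt3$. With $L=3^{2k+1}$, we obtain

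$$\sigma(g)/L\le\sigma(p)\le L\sigma(g),\qquad|p-g|\le2L\sigma(g).\tag{14}$$

Now take $\delta'=\delta/2$. Every pool center $y$ lies in $X_{\delta/2}$, so we can charge it to the point $p$ given by (14) for $g=y$.

Fix $p$. By (11), a component charged to $p$ has its reach in $[\sigma(p)/(51L),\,L\sigma(p)]$. This interval contains $O(k)$ admissible values. For each such value $R$, the centers lie in $B(p,102LR)$ and are more than $R/8$ apart. By comparing volumes, there are at most $(1+1632L)^d$ of them. Hence

$$n\le2^{O(dk)}\bigl(\mathrm{OPT}_k(\delta/2)+1\bigr).$$

Together with (12) and Section VI-B, this gives the main result.

***Theorem 1:*** *Let $\mathcal F\subset\mathbb R^d$ be bounded, with $d\ge2$, $0<\delta\le1/4$ and $w(s)\ge\delta$. If $\mathcal O$ is 1-round, Algorithm 1 terminates, and its roadmap gives a certified path from $s$ to any goal in $X_\delta$ after one further collision check. If $\mathcal O$ is 4-round, then for every $k\ge1$ the algorithm makes at most*

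$$2^{O(d(k+\log d))}\Bigl(\mathrm{OPT}_k(\delta/2)+\log_2\bigl(2+1/w(s)\bigr)\Bigr)$$

*collision checks, where the constant in the exponent is absolute.*

The guarantee holds in each environment separately, and it needs no independence between milestones. The competitors include every fixed or adaptive mixture of samplers, provided that the mixture delivers a roadmap that is complete in the sense of Section III.

### E. The cost of narrow passages

In this subsection, constants may depend on $d$ and on a bound for the diameter of $\mathcal F$. We use (12), together with $\Lambda=O(\log(1/\delta))$ and $r_0\ge\sqrt\delta$. By packing, only $O(1)$ pool components have reach above any fixed constant, so we need only count those with $R\le1/704$.

The *contact normals* at a point $x$ with $w(x)>0$ are the unit vectors from its nearest points of $\overline{\mathcal O}$ to $x$. Equivalently, they point from its nearest points of $Z_1$ to $x$.

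*The worst case.* Let $y\ne y'$ be pool centers of reach $R$, and let $\nu$ be a contact normal at $y$. The point $y'$ avoids the open unit ball about $y-(1+w(y))\nu$. With (9), this gives

$$\langle y-y',\nu\rangle\le\tfrac12|y-y'|^2+11R^2 .$$

Choose one normal for each center. Divide the centers into $O(1)$ classes of diameter at most $1/4$, such that the normals in a class are within $1/4$ of one unit vector $v$.

Since $|y-y'|>R/8$, we have $11R^2\le|y-y'|/8$. So within a class $\langle y-y',v\rangle\le|y-y'|/2$, and the same holds with $y$ and $y'$ exchanged. The projections onto $v^\perp$ are therefore at least $R/16$ apart. There are $O(R^{1-d})$ centers of reach $R$, and summing over $R$ gives $n=O(\delta^{-(d-1)/2})$.

This order is needed for the slab $\mathcal F=[0,1]^{d-1}\times[-\delta,\delta]$, with $s$ at its center. There $\sigma\le\sqrt\Delta$, and $X_\delta$ contains a $(d-1)$-cube of side $1/2$. By (14), $\mathrm{OPT}_k(\delta)=\Omega(\delta^{-(d-1)/2})$ for fixed $k$.

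*Wedged configurations.* Let $J(\varepsilon)$ be the set of points with $0<w\le\varepsilon^2$ at which some convex combination of contact normals has length at most $\varepsilon$. We show that a pool center $y$ of reach $R$ lies within $44R$ of $J(88R)$.

By (3) and (9), $\Phi(z)\le D^2+44RD$ whenever $D=|z-y|\ge R/2$. So the function $\Phi(z)-2|z-y|^2$, which is positive at $y$, attains its maximum at a point $x$ with $|x-y|\le44R$. There $0<\Phi(x)\le2(44R)^2$, so $0<w(x)\le(44R)^2$.

At this maximum, zero is a convex combination of the gradients $2(x-z)-4(x-y)$, where $z$ ranges over the nearest points of $Z_1$. Otherwise a separating direction would increase the function. Since $|x-z|=1+w(x)\ge1$, some convex combination of contact normals has length at most $88R$. Thus $x\in J(88R)$.

Suppose now that $J(\varepsilon)$ can be covered by $M\varepsilon^{-\kappa}$ balls of radius $\varepsilon$ for every $\varepsilon<1$. By packing, there are then $O(MR^{-\kappa})$ pool centers of reach $R$. The sum over $R$ is $O(\delta^{-\kappa/2})$ if $\kappa>0$, and $O(\log(1/\delta))$ if $\kappa=0$.

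*Nondegenerate pinches.* Consider a family of 4-round environments indexed by $\mu\ge0$, with uniformly bounded free spaces. Each is a union of $m$ obstacles. Assume that their signed distance functions $f_j(x,\mu)$ are continuous, and $C^2$ near their zero sets. For a nonempty set $S$ of obstacles, define

$$G_{S,\mu}(x,t,\theta)=\Bigl(\sum_{j\in S}\theta_j\nabla_x f_j,\ \ (f_j-t)_{j\in S},\ \ \sum_{j\in S}\theta_j-1\Bigr).$$

A *pinch* is a zero of some $G_{S,0}$ with $x$ free, $t=0$ and $\theta\ge0$. It is *nondegenerate* if the Jacobian of $G_{S,0}$ is invertible there.

Suppose that all pinches are nondegenerate. They are then isolated and form a compact set, so there are finitely many. Near each one, $|G_{S,\mu}(a)-G_{S,\mu}(b)|\ge c|a-b|$ for all small $\mu$, with a fixed $c>0$.

For small $\varepsilon$ and $\mu$, the contact normals at $x\in J(\varepsilon)$ are the gradients $\nabla_x f_j$ of the nearest obstacles. So there are $S$ and $\theta\ge0$ with $\sum\theta_j=1$ and $|G_{S,\mu}(x,w(x),\theta)|\le\varepsilon$. By compactness, $(x,w(x),\theta)$ lies near a pinch with the same $S$. Two points associated with the same pinch are within $2\varepsilon/c$ of each other. Larger $\varepsilon$ are handled by boundedness. Hence the covering condition holds with $\kappa=0$, uniformly for small $\mu$. We have proved the following.

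***Theorem 2:*** *In the 4-round setting of Theorem 1, with fixed dimension and bounded diameter, the cost of Algorithm 1 satisfies these bounds.*

1. *It is always $O(\delta^{-(d-1)/2})$. For each fixed $k$, there are environments in which $\mathrm{OPT}_k(\delta)$ has this order.*
2. *If $J(\varepsilon)$ is covered by $M\varepsilon^{-\kappa}$ balls of radius $\varepsilon$ for all $\varepsilon<1$, the cost is $O(\delta^{-\kappa/2})$ for $\kappa>0$ and $O(\log(1/\delta))$ for $\kappa=0$. The constants also depend on $M$ and $\kappa$.*
3. *In a family as above whose pinches are all nondegenerate, the cost is $O(\log(1/\delta))$ for all small $\mu$. The constant depends on the family but not on $\mu$.*

This completes Table I. In the ring, a point off the circle has only one contact normal, so $\kappa=1$. For the pinch environment, center the discs at $(0,\pm(6+\mu))$. At $\mu=0$ the only pinch is at the origin, since the other boundaries cross transversally. The linearization of $G$ there is

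$$(\dot x_1/6,\ \ \dot\theta_2-\dot\theta_1,\ \ -\dot x_2-\dot t,\ \ \dot x_2-\dot t,\ \ \dot\theta_1+\dot\theta_2),$$

which is invertible. Part 3 applies with $\mu=\delta$.

### F. Padded robots of arbitrary shape

Roundness can be dropped if the collision checker accepts a distance threshold. Consider a robot with smooth kinematics and a box of joint limits. Its links and the obstacles are arbitrary compact sets, which must stay at least a padding distance $r>0$ apart.

Each relevant pair of material points gives a constraint $h(x)=|a(x)-b(x)|^2-r^2\ge0$. These functions have uniformly bounded first and second derivatives on the box. So for some $c>0$, depending only on the kinematics and the size of the workspace, every $c\,h(x)-|x|^2/4$ is concave there. Extend each of these concave functions to $\mathbb R^d$ as the infimum of its tangent planes.

Now redefine $\Phi$ as the infimum of the extended functions $c\,h$, the slacks in the joint limits, and the constant 1. Then

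$$\Phi\le1,\qquad\Phi(x)-|x|^2/4\text{ is concave},\qquad\mathcal F=\{\Phi\ge0\}\text{ is bounded}.\tag{15}$$

A *threshold check* reports whether $\Phi(x)\ge t$ for a chosen $t\in[0,1]$. Apart from the joint limits, this is a collision check with padding $\sqrt{r^2+t/c}$.

Given $0<\Delta\le\Phi(s)$, the goals are the points reachable from $s$ within $\{\Phi\ge\Delta\}$. We let competitors learn the exact value of $\Phi$ at each checked point, free or not. Thus a finite set $P$ certifies $x$ if $\Phi'(x)\ge0$ for every $\Phi'$ that agrees with $\Phi$ on $P$ and has $\Phi'(z)-|z|^2$ concave. Define $\mathrm{OPT}'_k(\Delta)$ as in Section III with these notions, and replace $w(s)$ by $\min\{w(s),\Phi(s)\}$ in $\Lambda$.

Sections VI-A to VI-D rest on (2)–(4), (10) and (13). Inequalities (2) and (3) follow from (15). They also hold for every $\Phi'$, so (7) still certifies the edges. A single threshold check implements (4). The function $4\Phi$ takes the place of $\Phi_4$ in (3) and (10).

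For (13), use (15) to choose $v$ with $\Phi(z)\le\Phi(x)+\langle v,z-x\rangle+|z-x|^2/4$ for all $z$. Suppose that $|p-x|^2>4\Phi(x)/3$ for all $p\in P$. Then for small $\varepsilon>0$, the function

$$\Phi'(z)=\min\bigl\{\Phi(z),\ \langle v,z-x\rangle+|z-x|^2-\varepsilon\bigr\}$$

agrees with $\Phi$ on $P$ and is negative at $x$. So $P$ does not certify $x$. Since $\ell^2=\Phi$ on $\mathcal F$, this proves (13). Finally, packing allows only $O(R^{-d})$ pool centers of reach $R$. We obtain the following.

***Theorem 3:*** *Assume (15) and $0<\Delta\le\Phi(s)$. With threshold checks, Algorithm 1 builds a roadmap that gives a certified path, after one further check, to every goal reachable from $s$ within $\{\Phi\ge\Delta\}$. For every $k\ge1$, its cost is at most*

$$2^{O(d(k+\log d))}\bigl(\mathrm{OPT}'_k(\Delta/2)+\Lambda\bigr).$$

*For fixed dimension and bounded diameter, the cost is also $O(\Delta^{-d/2}+\Lambda)$.*

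## VII. CONCLUSION AND FUTURE WORK

For certified multi-query roadmaps among round obstacles, a single sampler is competitive with every planner in the sense of Theorem 1. It crosses nondegenerate pinches with logarithmically many collision checks, while reweighting the classical samplers can require polynomially many. The gain comes from using feedback to set the position, scale and shape of the components.

Several limits remain. The constants are far too large for direct use, and we have not tested a practical variant. The competitive bound does not cover single queries or unlimited checks per query, and it says nothing about the reward earned by the weighting rule of [4]. We do not know the best dependence on $d$, or whether the factor of four between true and assumed roundness can be replaced by any factor above one.

## REFERENCES

[1] L. Kavraki, P. Švestka, J.-C. Latombe, and M. Overmars, "Probabilistic roadmaps for path planning in high-dimensional configuration spaces," *IEEE Trans. Robotics & Automation*, 1996.

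[2] V. Boor, M. Overmars, and A. F. van der Stappen, "The Gaussian sampling strategy for probabilistic roadmap planners," *ICRA*, 1999.

[3] D. Hsu, T. Jiang, J. Reif, and Z. Sun, "The bridge test for sampling narrow passages with probabilistic roadmap planners," *ICRA*, 2003.

[4] D. Hsu, G. Sánchez-Ante, and Z. Sun, "Hybrid PRM sampling with a cost-sensitive adaptive strategy," *ICRA*, 2005.

[5] L. Kavraki, M. Kolountzakis, and J.-C. Latombe, "Analysis of probabilistic roadmaps for path planning," *IEEE Trans. Robotics & Automation*, 1998.

[6] D. Hsu, J.-C. Latombe, and R. Motwani, "Path planning in expansive configuration spaces," *Int. J. Computational Geometry & Applications*, 1999.

[7] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," *ICRA*, 2020.

[8] N. Haghtalab, S. Mackenzie, A. Procaccia, O. Salzman, and S. Srinivasa, "The provable virtue of laziness in motion planning," *ICAPS*, 2018.

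[9] S. Quinlan and O. Khatib, "Elastic bands: Connecting path planning and control," *ICRA*, 1993.

[10] J. Bialkowski, M. Otte, S. Karaman, and E. Frazzoli, "Efficient collision checking in sampling-based motion planning via safety certificates," *Int. J. Robotics Research*, 2016.

[11] T. Siméon, J.-P. Laumond, and C. Nissoux, "Visibility-based probabilistic roadmaps for motion planning," *Advanced Robotics*, 2000.

[12] S. Dalibard and J.-P. Laumond, "Linear dimensionality reduction in random motion planning," *Int. J. Robotics Research*, 2011.

[13] S. B. Bayraktar, A. Orthey, and M. Toussaint, "Scale-invariant sampling in multi-arm bandit motion planning for object extraction," arXiv:2604.14026, 2026.

[14] H. Edelsbrunner, D. Kirkpatrick, and R. Seidel, "On the shape of a set of points in the plane," *IEEE Trans. Information Theory*, 1983.

[15] F. Chazal, D. Cohen-Steiner, and A. Lieutier, "A sampling theory for compact sets in Euclidean space," *Discrete & Computational Geometry*, 2009.

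[16] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

[17] J. Ruppert, "A Delaunay refinement algorithm for quality 2-dimensional mesh generation," *J. Algorithms*, 1995.

[18] R. Fagin, A. Lotem, and M. Naor, "Optimal aggregation algorithms for middleware," *J. Computer and System Sciences*, 2003.

[19] J.-D. Boissonnat, L. Guibas, and S. Oudot, "Learning smooth shapes by probing," *Computational Geometry*, 2007.
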